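\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1.1in]{geometry}
\def\la{\langle}
\def\ra{\rangle}
\def\ve{\varepsilon}
\def\ph{\varphi}
\def\B{\mathbb B}
\def\R{\mathbb R}
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\E{\mathbb E}
\def\T{\mathcal T^F}
\def\ox{\bar x}
\def\ow{\bar w}
\def\dc{\mathrm{dc}}
\def\bd{\mathrm{bd}}
\def\co{\mathrm{co}}
\def\h{\hfill$\square$\medskip}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\begin{document}
\begin{center}
{\large\bf Minimal Time Functions as Differences of Convex Functions:\\[0.5ex]
A Converse of Asplund's Theorem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
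\end{center}

{\small{\bf Abstract.} We determine all Banach spaces and all bounded constant dynamics for which the minimal time and signed minimal time functions of arbitrary targets are locally differences of convex functions (DC) away from the boundary of the target. This happens if and only if the dynamics set is the sum of a convex set and an ellipsoid. Equivalently, the space is isomorphic to a Hilbert space and the squared Minkowski gauge has a Lipschitz derivative. In a separable space not isomorphic to a Hilbert space, whatever the dynamics, the signed minimal time function of a generic closed target is DC near no point. For distance functions these results give a converse of Asplund's theorem and settle a question of Borwein and Giladi.}

\section{Introduction}

Convex analysis becomes available for a nonconvex function once it is written as a difference of two continuous convex functions, that is, as a {\em DC function}. The fundamental example is due to Asplund \cite{a69}: for every nonempty subset $\Omega$ of a Hilbert space, the function $\|\cdot\|^2-d(\cdot;\Omega)^2$ is convex. Hence the distance function of any closed set is locally DC outside the set. This fact is a standard tool in the study of Chebyshev sets, metric projections, distance spheres, and global optimization; see, e.g., \cite{a69,a73,bb,bg,rz,z83}. At boundary points the DC property can fail already in the plane \cite{bb}, so a theory covering all sets has to stay away from the boundary.

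Replacing the unit ball by a convex set $F$ of admissible velocities leads to the {\em minimal time function} $\T_\Omega$. Cuong, Mordukhovich, Nam, and Wells \cite{cmnw} introduced its signed version $\Delta^F_\Omega=\T_\Omega-\T_{\Omega^c}$, proved that it is convex for convex targets and symmetric dynamics, and proposed the study of nonconvex targets in finite and infinite dimensions. We ask how far convex analysis reaches in this program: {\em for which spaces $X$ and dynamics $F$ are these functions locally DC off the boundary of every target?}

Sufficient conditions are known. Asplund's argument extends to sufficiently smooth norms on $\R^n$ \cite{rz,z83}, and in control theory an interior sphere condition on the dynamics gives semiconcavity of the minimal time for arbitrary targets \cite{cf,s04}. Borwein and Giladi \cite[Proposition~2.2]{bg} observed that the usual scheme of proof, which uses one convex function for all sets, breaks down in $L_p$ for $p\ne2$. This leaves room for decompositions that depend on the set. They asked \cite[Question~3]{bg} whether in some classes of spaces, for instance the uniformly convex ones, a suitable power of the distance function is locally DC outside every DC representable set. Zelen\'y \cite{zel} constructed a $C^{1,1}$ function on $\ell_p$, $p>2$, that is not DC, and the analogous problems for quadratic forms and $C^{1,1}$ mappings are studied in \cite{dvz,kkv}. These works do not decide the question for distance functions, which obey the rigid constraint of an eikonal equation.

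We give a complete answer for closed, bounded, convex dynamics with $0\in{\rm int}(F)$ in any Banach space. {\em All the functions $\Delta^F_\Omega$ are locally DC off $\bd(\Omega)$ if and only if $F$ is the sum of a convex set and an ellipsoid} (Theorem~\ref{main}). This means that $X$ is isomorphic to a Hilbert space and the squared gauge of $F$ has a Lipschitz derivative. Thus the mere existence of local decompositions, which may depend on the target and on the point, forces Asplund's formula with a single quadratic form. Outside the Hilbertian class the failure is total: {\em if $X$ is separable and not isomorphic to a Hilbert space, then for every $F$ and a generic closed target, $\Delta^F_\Omega$ is DC near no point of $X$} (Theorem~\ref{generic}). The sufficiency part of the characterization is essentially classical. The necessity part and the generic results are, to the best of our knowledge, new.

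The proof uses Kwapie\'n's theorem, and the main difficulty is to obtain cotype~2. To make a minimal time function oscillate along a subspace, we need points at which the gauge is curved along the subspace while its subgradient annihilates it. A given subspace may have no such points. We tilt the subspace into an almost Euclidean one by a small parameter. For a suitable value of the parameter, the curvature gained is of first order in the size of the tilt, while the cost is of second order.

The paper has the following structure. Section~\ref{sec:dc} collects the needed facts on {\em control functions}. Section~\ref{sec:env} contains the core result, which concerns {\em infimal envelopes} of translates of an arbitrary Lipschitz coercive convex function. In Section~\ref{sec:mtf} we apply it to minimal time functions in non-Hilbertian spaces. Section~\ref{sec:char} derives the smoothness of the dynamics and proves the characterization. Section~\ref{sec:dist} treats distance functions and the question of Borwein and Giladi, and Section~\ref{sec:concl} lists some open problems.

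In what follows $X\ne\{0\}$ is a real Banach space with closed unit ball $\B$ and dual $X^*$. We call $X$ {\em Hilbertian} if it is isomorphic to a Hilbert space. An {\em ellipsoid} is the closed unit ball of an equivalent Hilbert norm. A set $\Omega\subset X$ is {\em proper} if $\Omega$ and its complement $\Omega^c$ are nonempty. A property is {\em generic} if it holds on a dense $G_\delta$ set.

\section{DC Functions and Their Controls}\label{sec:dc}

This section introduces a quantitative form of the DC property and a simple way of estimating it from below.

A function $f$ is {\em DC near} $\ox$ if it is a difference of two continuous convex functions on some open ball centered at $\ox$. The set of such points $\ox$ is open. We say that $f$ is {\em locally DC} on an open set if it is DC near each of its points. Following \cite{vz}, a function $\ph$ {\em controls} $f$ on a convex set $U$ if both $\ph+f$ and $\ph-f$ are convex on $U$. With the notation
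\[
\delta^2f(x;h):=f(x+h)+f(x-h)-2f(x),
\]
we then have $|\delta^2f(x;h)|\le\delta^2\ph(x;h)$ whenever $x\pm h\in U$.

\begin{Definition}
For a real function $f$ on a nonempty convex set $U\subset X$, put
\[
\dc(f;U):=\inf\big\{K\ge0\;\big|\;f\text{ is controlled on }U\text{ by a $K$-Lipschitz function}\big\}\in[0,\infty].
\]
\end{Definition}

This number does not increase when $U$ is replaced by a convex subset.

\begin{Proposition}\label{dc} The following assertions hold:
\begin{enumerate}
\item[\bf(i)] If $f$ is DC near $\ox$, then $\dc(f;U)<\infty$ for some open ball $U$ centered at $\ox$.
\item[\bf(ii)] The functional $\dc(\cdot;U)$ is lower semicontinuous in the topology of pointwise convergence.
\item[\bf(iii)] If $f$ is DC near $\ox$ and $f(\ox)>0$, then $f^\alpha$ is DC near $\ox$ for every $\alpha>0$.
\end{enumerate}
\end{Proposition}
{\bf Proof.} {\bf(i)} If $f=f_1-f_2$ with $f_1,f_2$ continuous and convex, then $f_1+f_2$ is a locally Lipschitz control.

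{\bf(ii)} Let a net $f_i$ converge pointwise to $f$, and let $\ph_i$ be $K$-Lipschitz controls of $f_i$ vanishing at a fixed point of $U$. By Tychonoff's theorem a subnet of $\ph_i$ converges pointwise. Its limit is a $K$-Lipschitz control of $f$.

{\bf(iii)} Take a Lipschitz control $\ph$ of $f$ on a ball $U$ around $\ox$ such that $f(U)$ lies in a compact interval $I\subset(0,\infty)$. For a suitable sign, $\pm t^\alpha$ is on $I$ a supremum of affine functions with slopes in some interval $[-a,a]$. Since $sf+a\ph$ is convex for $|s|\le a$, both $\pm f^\alpha+a\ph$ and $a\ph$ are convex and continuous on $U$. \h

The next lemma shows that a row of translates of a convex function turns one large second difference into many.

\begin{Lemma}\label{saw}
Let $f\colon X\to\R$ be convex with $f(0)=0$, and let $d:=\delta^2f(0;h)>0$. Let $A$ be an affine function whose linear part $x^*\in X^*$ satisfies
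\begin{equation}\label{slope}
\Big|x^*(h)-\frac{f(h)-f(-h)}2\Big|\le\frac d4.
\end{equation}
Given $x_0\in X$ and an integer $n\ge1$, put $P:=\{x_0+ih\;|\;i=0,\dots,2n\}$ and
\[
u(x):=\min_{j=0,\dots,n}\big\{f(x-x_0-2jh)+A(x_0+2jh)\big\}.
\]
Then $u\le A+d$ on $P$. Moreover, $\dc(v;U)\ge nd/(4\|h\|)$ for every convex set $U\supset P$ and every function $v$ on $U$ that agrees with $u$ on $P$.
\end{Lemma}
{\bf Proof.} The convex function $g(t):=f(th)-tx^*(h)$ satisfies $g(0)=0$ and $g(\pm1)\in[d/4,3d/4]$. Hence $g(t)\ge d/4$ for $|t|\ge1$. Therefore $(u-A)(x_0+ih)=\min_jg(i-2j)$ is zero for even $i$ and lies in $[d/4,3d/4]$ for odd $i$. It follows that $|\delta^2v(x_0+ih;h)|\ge d/2$ for $0<i<2n$. If $\ph$ is a $K$-Lipschitz control of $v$, the sum of the numbers $\delta^2\ph(x_0+ih;h)$ telescopes and is at most $2K\|h\|$. Thus $nd/2\le2K\|h\|$. \h

\section{Infimal Envelopes of Convex Functions}\label{sec:env}

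In this section $Y$ is a Banach space with closed unit ball $\B_Y$, and $L\colon Y\to[0,\infty)$ is a convex function such that, for some $\Lambda,R>0$,
\begin{equation}\label{L}
L(0)=0,\qquad L\text{ is $\Lambda$-Lipschitz},\qquad L(y)\ge\|y\|-R\;\text{ for all }y\in Y.
\end{equation}
No smoothness or strict convexity is assumed.

\begin{Definition}
Given $\eta>0$, an {\sc $\eta$-envelope} of $L$ is a function of the form
\[
u(y)=\inf_{i\in I}\big\{L(y+m_i)+a_i\big\},\quad y\in Y,
\]
where $I$ is a nonempty set, $m_i\in Y$, $L(m_i)\le\eta$, and $|a_i|\le\eta$.
\end{Definition}

Our goal is to show that $Y$ is Hilbertian whenever there are $\eta,r,K>0$ such that
\begin{equation}\label{hyp}
\dc(u;r\B_Y)<K\;\text{ for every $\eta$-envelope $u$ of }L.
\end{equation}
Decreasing $r$, we always suppose in \eqref{hyp} that $\Lambda r\le\eta/4$. Put $\nu:=\min\{1/2,\eta/(4R)\}$. The last condition in \eqref{L} gives the implication
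\begin{equation}\label{small}
L(m)\le\nu\|m\|\;\Longrightarrow\;\|m\|\le2R\;\text{ and }\;L(m)\le\eta/2.
\end{equation}

Let $\omega_1,\omega_2,\dots$ be independent symmetric random signs. Recall that $Y$ has {\em type~2}, respectively {\em cotype~2}, if for some $C$ and all finite families $y_j\in Y$ we have
\[
\E\Big\|\sum\omega_jy_j\Big\|\le C\Big(\sum\|y_j\|^2\Big)^{1/2},\quad\text{respectively}\quad\Big(\sum\|y_j\|^2\Big)^{1/2}\le C\,\E\Big\|\sum\omega_jy_j\Big\|.
\]
Replacing the signs by independent standard Gaussian variables gives the same notions. This fact and the following three theorems can be found in \cite[Chapters~2, 11, 12, and 19]{djt}.
\begin{itemize}
\item {\em Kwapie\'n's theorem} \cite{kw}. A Banach space of type~2 and cotype~2 is Hilbertian.
\item {\em Dvoretzky's theorem.} Each finite-dimensional Euclidean space $(Y_0,|\cdot|)$ admits a linear map $J$ into any infinite-dimensional Banach space with $|y|\le\|Jy\|\le2|y|$.
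\item {\em Pietsch's theorem.} For a linear map $A$ from the Euclidean space $\R^d$ to $Y$, let $\pi_2(A)^2$ be the supremum of $\sum\|Av_j\|^2$ over finite families such that $\sum\la v_j,\zeta\ra^2\le\la\zeta,\zeta\ra$ for all $\zeta\in\R^d$. Then there is a probability measure $\mu$ on the unit ball of $\R^d$ with $\|Av\|^2\le\pi_2(A)^2\int\la v,\zeta\ra^2d\mu(\zeta)$ for all $v$.
\end{itemize}

We begin with type~2, for which oscillations along lines suffice. The last step of the proof is the classical passage from smoothness to type.

\begin{Lemma}\label{type}
If \eqref{hyp} holds, then $Y$ has type~$2$.
\end{Lemma}
{\bf Proof.} We first show that, with $C:=\max\{16K,4\Lambda\}/r$,
\begin{equation}\label{smoothL}
\delta^2L(m;h)\le C\|h\|^2\;\text{ whenever }L(m)\le\eta/2\text{ and }h\in Y.
\end{equation}
We may suppose that $d:=\delta^2L(m;h)>0$. Since $d\le2\Lambda\|h\|$, we may also suppose that $\|h\|\le r/2$. Apply Lemma~\ref{saw} with $f:=L(m+\cdot)-L(m)$, $x_0:=0$, $n:=\lfloor r/(2\|h\|)\rfloor\ge r/(4\|h\|)$, and a linear functional $A$ such that $A(h)=(f(h)-f(-h))/2$. For $0\le j\le n$ we have $L(m-2jh)\le\eta/2+\Lambda r$ and $|A(2jh)-L(m)|\le\Lambda r+\eta/2$. So the resulting function $u$ is an $\eta$-envelope. Hence $nd/(4\|h\|)\le K$, which gives \eqref{smoothL}.

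Now let $\sum\|y_j\|^2=1$. On the span $W$ of the vectors $y_j$ define
\[
\widetilde L(y):=\min_{m\in W}\big\{L(m)+\nu\|y-m\|\big\}.
\]
Comparison with $m=0$ shows that a minimizer $m$ satisfies $L(m)\le\nu\|m\|$. By \eqref{small} and \eqref{smoothL} we get
\[
\widetilde L(y)\ge\nu(\|y\|-2R)\quad\text{and}\quad\delta^2\widetilde L(y;h)\le\delta^2L(m;h)\le C\|h\|^2\quad\text{for }y,h\in W.
\]
Since $\widetilde L(0)=0$, averaging over one sign at a time yields $\E\widetilde L(\sum\omega_jy_j)\le C/2$. Thus $\E\|\sum\omega_jy_j\|\le2R+C/(2\nu)$. \h

For cotype we must make a single control function account for curvatures of $L$ at many different points. The next lemma does this by placing the oscillations on different cosets of one subspace and letting the cosets merge. Testing a control function along a stopped martingale, as at the end of the proof, is a technique taken from \cite[Section~2]{kkv}.

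\begin{Lemma}\label{common}
Assume \eqref{hyp}, and let $V\subset W$ be finite-dimensional subspaces of $Y$. For $j=1,\dots,n$ let $m_j\in W$, $h_j\in V$, $p_j,q_j\in W^*$, and $\kappa_j>0$ be such that $q_j(h_j)>0$ and the following hold:
\begin{enumerate}
\item[\bf(a)] The functionals $p_j$ are pairwise distinct, vanish on $V$, and have norm at most $\nu$. The point $m_j$ maximizes $p_j-L$ over $W$.
\item[\bf(b)] For all sufficiently small $\sigma>0$ we have $L(m_j+y)-L(m_j)\ge\kappa_j\sigma^2/2$ whenever $y\in V$ and $|q_j(y)|\ge\sigma$.
\end{enumerate}
Then
\[
\sum_{j=1}^n\kappa_jq_j(h_j)^2\le\frac{72K}r\Big(\E\Big\|\sum_{j=1}^n\omega_jh_j\Big\|\Big)^2.
\]
\end{Lemma}
{\bf Proof.} We split the proof into three steps. Put $B:=V\cap(r/2)\B_Y$.

{\bf Step~1:} {\em An envelope oscillating on $n$ cosets of $V$.} Fix an inner product on $W$ and write $p_j=(v_j,\cdot)$. For $\lambda>0$ put
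\[
w_j:=-\lambda v_j,\qquad A_j(x):=p_j(x)+\frac\lambda2(v_j,v_j),\quad x\in W.
\]
Each $A_j$ is constant on the cosets of $V$, and
\begin{equation}\label{sep}
A_i(w_j)-A_j(w_j)=\frac\lambda2(v_i-v_j,v_i-v_j)>0\;\text{ for }i\ne j.
\end{equation}
For $\sigma>0$ let $Z_j:=\{z\in V\cap r\B_Y\;|\;q_j(z)\in2\sigma\Z\}$, and define on $Y$
\[
u_j(x):=A_j(w_j)+\inf_{z\in Z_j}\big\{L(m_j+x-w_j-z)-L(m_j)\big\},\qquad u:=\min_ju_j.
\]
By (a) we have $L(m_j)\le p_j(m_j)\le\nu\|m_j\|$, so $L(m_j)\le\eta/2$ by \eqref{small}. Take $\lambda$ so small that $\|w_j\|\le r/2$ and $|A_j(w_j)|\le\eta/2$ for all $j$. Then $L(m_j-w_j-z)\le\eta/2+3\Lambda r/2\le\eta$ for $z\in Z_j$, and so $u$ is an $\eta$-envelope.

Since $p_j$ is a subgradient of $L|_W$ at $m_j$ and vanishes on $Z_j$, we have $u_j\ge A_j$ on $W$. For small $\sigma$, moving along $h_j$ shows that each $y\in B$ is within distance $\sigma\|h_j\|/q_j(h_j)$ of $Z_j$. Hence
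\[
u_j(w_j+y)\le A_j(w_j)+\Lambda\sigma\|h_j\|/q_j(h_j),\quad\text{while}\quad u_i(w_j+y)\ge A_i(w_j).
\]
If $\sigma$ is small enough depending on $\lambda$, then \eqref{sep} gives $u=u_j$ on $w_j+B$ for every $j$. Using (b), we obtain for $y\in B$ that
\begin{equation}\label{osc}
u(w_j+y)-A_j(w_j)\;
\begin{cases}=0&\text{if }q_j(y)/\sigma\text{ is an even integer},\\
\ge\kappa_j\sigma^2/2&\text{if }q_j(y)/\sigma\text{ is an odd integer}.
\end{cases}
\end{equation}

{\bf Step~2:} {\em A common control.} By \eqref{hyp}, $u$ has a $K$-Lipschitz control $\ph$ on $r\B_Y$ with $\ph(0)=0$. Consider a segment in $B$ parallel to $h_j$. Its points with $q_j\in\sigma\Z$ form an arithmetic progression with step $h:=\sigma h_j/q_j(h_j)$. At each inner point $y$ of this progression, \eqref{osc} gives
\[
\delta^2\ph(w_j+y;h)\ge|\delta^2u(w_j+y;h)|\ge\kappa_j\sigma^2=\delta^2\big(\kappa_jq_j^2/2\big)(y;h).
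\]
Thus the piecewise affine interpolant of $\ph(w_j+\cdot)-\kappa_jq_j^2/2$ along the progression is convex. Let $\lambda\downarrow0$ along a sequence, with corresponding values $\sigma\downarrow0$. By the Arzel\`a--Ascoli theorem, a subsequence of the controls converges uniformly on $W\cap r\B_Y$ to a $K$-Lipschitz function $\phi$. Since $w_j\to0$, it follows that, for every $j$, the function $\phi-\kappa_jq_j^2/2$ is convex on all segments in $B$ parallel to $h_j$. Therefore
\begin{equation}\label{phi}
\delta^2\phi(y;sh_j)\ge s^2\kappa_jq_j(h_j)^2\;\text{ whenever }y\pm sh_j\in B.
\end{equation}

{\bf Step~3:} {\em A stopped random walk.} Put $M:=\E\|\sum\omega_jh_j\|$. Jensen's inequality gives $M\ge\|h_j\|>0$ for all $j$. Let $s:=r/(6M)$ and $\xi_k:=s\sum_{j\le k}\omega_jh_j$, with $\xi_0:=0$. Let $\tau$ be the first $k$ with $\|\xi_k\|>r/3$, and let $\tau:=n$ if there is none. Since $\E\|\xi_n\|=r/6$, Doob's maximal inequality shows that each event $\{\tau\ge k\}$, $k\le n$, has probability at least $1/2$. This event is independent of $\omega_k$, and on it $\xi_{k-1}\pm sh_k\in B$. Hence \eqref{phi} yields
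\[
\frac{Kr}2\ge\E\phi(\xi_\tau)-\phi(0)=\frac12\sum_{k=1}^n\E\big[{\bf 1}_{\{\tau\ge k\}}\,\delta^2\phi(\xi_{k-1};sh_k)\big]\ge\frac{s^2}4\sum_{k=1}^n\kappa_kq_k(h_k)^2,
\]
which is the claimed estimate. \h

We also need vectors that witness the failure of cotype~2 and are, on average, not much longer in a larger Euclidean norm.

\begin{Lemma}\label{major}
Suppose that $Y$ does not have cotype~$2$, and let $\ell>0$. Then there are nonzero vectors $y_1,\dots,y_n\in Y$ and a Euclidean norm $|\cdot|\ge\|\cdot\|$ on their span such that
\[
\sum|y_j|^2\le1,\qquad\sum\|y_j\|^2\ge\frac12,\qquad\E\Big\|\sum\omega_jy_j\Big\|\le\ell.
\]
\end{Lemma}
{\bf Proof.} Since the Gaussian cotype inequality fails, there is a nonzero linear map $A\colon\R^d\to Y$ with
\[
\E\|Ag\|\le\frac\ell2\Big(\sum\|Ae_i\|^2\Big)^{1/2}\le\frac\ell2\pi_2(A),
\]
where $g$ is a standard Gaussian vector. Restriction to $(\ker A)^\perp$ changes neither $\E\|Ag\|$ nor $\pi_2(A)$. So we may assume that $A$ is injective and $\pi_2(A)=1$. With the Pietsch measure $\mu$, the formula $|Av|^2:=\int\la v,\zeta\ra^2d\mu(\zeta)$ defines a Euclidean norm on $A(\R^d)$ that majorizes $\|\cdot\|$.

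Choose nonzero $v_j$ with $\sum\la v_j,\zeta\ra^2\le\la\zeta,\zeta\ra$ for all $\zeta$ and $\sum\|Av_j\|^2\ge1/2$, and put $y_j:=Av_j$. Then $\sum|y_j|^2\le1$. For independent standard Gaussian variables $g_j$, the covariance of $\sum g_jv_j$ is dominated by the identity. So $g$ is distributed as the sum of $\sum g_jv_j$ and an independent centered Gaussian vector. Applying Jensen's inequality twice, we get
\[
\E\Big\|\sum\omega_jy_j\Big\|\le\sqrt{\pi/2}\;\E\Big\|\sum g_jy_j\Big\|\le\sqrt{\pi/2}\;\E\|Ag\|\le\ell,
\]
as required. \h

We can now prove the main result of this section.

\begin{Theorem}\label{env}
Let $Y$ be a Banach space that is not Hilbertian, and let the convex function $L\colon Y\to[0,\infty)$ satisfy \eqref{L}. Then for any $\eta,r,K>0$ there is an $\eta$-envelope $u$ of $L$ with $\dc(u;r\B_Y)>K$.
\end{Theorem}
{\bf Proof.} Otherwise \eqref{hyp} holds for some $\eta,r,K$. By Lemma~\ref{type} and Kwapie\'n's theorem, $Y$ does not have cotype~2. Fix $\ell\in(0,1)$, take $y_1,\dots,y_n$ and $|\cdot|$ from Lemma~\ref{major}, and let $Y_0$ be the span of the $y_j$.

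{\bf Step~1:} {\em Tilted subspaces.} Choose finitely many norm-one functionals on $Y$ such that the maximum of their absolute values is at least $\|y\|/2$ for each $y\in Y_0$. Their common kernel is infinite-dimensional. Dvoretzky's theorem gives a linear map $J$ from $Y_0$ into this kernel with $|y|\le\|Jy\|\le2|y|$. For $y,y'\in Y_0$ we then have
\[
\|y\|\le2\|y+Jy'\|\quad\text{and}\quad\|y'\|\le\|Jy'\|\le3\|y+Jy'\|.
\]
Multiplying norming functionals of the $y_j$ by distinct numbers from $[1/2,1]$, we get pairwise distinct $y_j^*\in Y_0^*$ with $\|y_j^*\|\le1$ and $a_j:=y_j^*(y_j)\ge\|y_j\|/2$. In particular, $a:=\sum a_j^2\ge1/8$. On $W:=Y_0\oplus J(Y_0)$ define
\[
q_j(y+Jy'):=y_j^*(y),\qquad\widetilde q_j(y+Jy'):=y_j^*(y'),
\]
so that $\|q_j\|\le2$ and $\|\widetilde q_j\|\le3$. Put $\theta:=\nu/5$, and for $t\in[0,\ell]$ let
\[
V_t:=\{y+tJy\;|\;y\in Y_0\},\qquad p_{j,t}:=\theta(tq_j-\widetilde q_j).
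\]
For each $t$, the functionals $p_{j,t}$ vanish on $V_t$ and have norm at most $\nu$. They are pairwise distinct because $p_{j,t}\circ J=-\theta y_j^*$.

{\bf Step~2:} {\em Choice of the tilt.} Consider the convex functions
\[
H_j(t):=\max_{m\in W}\big\{p_{j,t}(m)-L(m)\big\},\quad t\in[0,\ell].
\]
The maximum is attained by \eqref{L}, and all maximizers have norm at most $2R$ by \eqref{small}. Hence $H_j$ is Lipschitz with constant $4R\theta$. It has a second-order Taylor expansion at almost every point, and $\int_0^\ell H_j''(t)\,dt\le8R\theta$. Thus we can fix $t\in(0,\ell)$ at which all the $H_j$ have such expansions and $\sum a_j^2H_j''(t)\le8R\theta a/\ell$. The positive numbers $b_j:=H_j''(t)+R\theta/\ell$ satisfy
\begin{equation}\label{b}
\sum a_j^2b_j\le9R\theta a/\ell.
\end{equation}
Put $V:=V_t$ and $p_j:=p_{j,t}$, and let $m_j$ maximize $p_j-L$ over $W$. For $y\in V$ and small $|s|$, testing $H_j(t+s)$ with the point $m_j+y$ gives
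\[
H_j(t+s)\ge H_j(t)+s\theta q_j(m_j)+s\theta q_j(y)-\big(L(m_j+y)-L(m_j)\big).
\]
The case $y=0$ shows that $H_j'(t)=\theta q_j(m_j)$. Since $b_j>H_j''(t)$, there is $s_0>0$ such that
\[
L(m_j+y)-L(m_j)\ge s\theta q_j(y)-b_js^2/2\;\text{ for all }y\in V,\;|s|\le s_0.
\]
Choosing $s=\pm\theta\sigma/b_j$ with the sign of $q_j(y)$ verifies condition (b) of Lemma~\ref{common} with $\kappa_j:=\theta^2/b_j$.

{\bf Step~3:} {\em Conclusion.} Let $h_j:=y_j+tJy_j\in V$. Then $q_j(h_j)=a_j>0$ and
\[
\E\Big\|\sum\omega_jh_j\Big\|\le\ell+2t\Big(\sum|y_j|^2\Big)^{1/2}\le3\ell.
\]
Using \eqref{b}, the Cauchy--Schwarz inequality, and Lemma~\ref{common}, we arrive at
\[
\frac{\theta\ell}{72R}\le\frac{\theta^2a^2}{\sum a_j^2b_j}\le\sum\kappa_ja_j^2\le\frac{648K}r\,\ell^2.
\]
The constants $\theta,R,K,r$ do not depend on $\ell$, so this is impossible for small $\ell$. \h

\section{Minimal Time Functions in Non-Hilbertian Spaces}\label{sec:mtf}

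This section transfers Theorem~\ref{env} to minimal time functions. From now on the {\em dynamics} $F\subset X$ is closed, bounded, and convex with $0\in{\rm int}(F)$. It need not be symmetric. Let $\rho_F(x):=\inf\{t>0\;|\;x\in tF\}$ be its Minkowski gauge, and put $\gamma(x):=\rho_F(-x)$. Rescaling the norm, we assume that
\begin{equation}\label{norm}
\|x\|\le\gamma(x)\le\Lambda\|x\|\;\text{ for all }x\in X.
\end{equation}
The {\em minimal time function} of a nonempty target $\Omega$ and the {\em signed minimal time function} of a proper target $\Omega$ are
\[
\T_\Omega(x):=\inf\big\{t>0\;\big|\;(x+tF)\cap\Omega\ne\emptyset\big\}=\inf_{w\in\Omega}\gamma(x-w),\qquad\Delta^F_\Omega:=\T_\Omega-\T_{\Omega^c}.
\]
The function $\T_\Omega$ is $\Lambda$-Lipschitz, vanishes exactly on $\overline\Omega$, and does not change when $\Omega$ is replaced by $\overline\Omega$; see \cite[Section~3]{cmnw}. For $s,t\ge0$, the sets $x+sF$ and $w-tF$ meet if and only if $w-x\in(s+t)F$. Consequently, for any points $w_i$ and numbers $t_i\ge0$,
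\begin{equation}\label{union}
\T_\Theta(x)=\max\Big\{0,\;\inf_{i\in I}\big(\gamma(x-w_i)-t_i\big)\Big\}\quad\text{when}\quad\Theta=\bigcup_{i\in I}(w_i-t_iF).
\end{equation}

The following lemma inserts an envelope into a minimal time function while almost preserving finitely many of its values.

\begin{Lemma}\label{pert}
Suppose that $X$ is not Hilbertian. Let $\Omega\ne\emptyset$ and $S$ be finite subsets of $X$, let $U$ be an open ball, and let $K,\ve>0$. Then there is a finite set $\Omega'\supset\Omega$ such that
\[
\T_\Omega-\ve\le\T_{\Omega'}\le\T_\Omega\;\text{ on }S\qquad\text{and}\qquad\dc(\T_{\Omega'};U)>K.
\]
If $F=\B$ and the norm is locally uniformly convex, we can also have $\Omega'\subset\Omega+\ve\B$.
\end{Lemma}
{\bf Proof.} Pick $\ox\in U\setminus\Omega$ and $\ow\in\Omega$ with $\tau:=\T_\Omega(\ox)=\gamma(c)>0$, where $c:=\ox-\ow$. For each $x\in S\cup\{\ox\}$ choose a subgradient of $\gamma$ at $x-\ow$, and let $Y$ be the common kernel of these functionals. It has finite codimension, so it is not Hilbertian. By the choice of $Y$,
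\begin{equation}\label{keep}
\gamma(x-\ow+m)\ge\gamma(x-\ow)\ge\T_\Omega(x)\;\text{ for all }m\in Y\text{ and }x\in S\cup\{\ox\}.
\end{equation}
In particular, $L(y):=\gamma(c+y)-\tau$ is nonnegative on $Y$. It satisfies \eqref{L} with $R:=\tau+\gamma(-c)$.

Choose $\eta>0$ with $8\eta\le\min\{\ve,\tau\}$, and then $r>0$ with $2\Lambda r\le\eta$ and $\ox+r\B\subset U$. Theorem~\ref{env} gives an $\eta$-envelope $u=\inf_i\{L(\cdot+m_i)+a_i\}$ with $\dc(u;r\B_Y)>K$. Define
\[
\Theta:=\Omega\cup\bigcup_i(\ow-m_i-t_iF),\qquad t_i:=3\eta-a_i\in[2\eta,4\eta].
\]
By \eqref{union} and \eqref{keep} we have $\T_\Theta\ge\T_\Omega-4\eta$ on $S$. For $y\in r\B_Y$ we have $-\eta\le u(y)\le2\eta+\Lambda r$, and hence
\[
0<\inf_i\big(\gamma(c+y+m_i)-t_i\big)=\tau-3\eta+u(y)\le\tau-\Lambda r\le\T_\Omega(\ox+y).
\]
Thus $\T_\Theta(\ox+y)=\tau-3\eta+u(y)$ on $r\B_Y$, which gives $\dc(\T_\Theta;U)>K$. The function $\T_\Theta$ is the pointwise limit of the decreasing net $\T_{\Omega'}$ indexed by finite sets with $\Omega\subset\Omega'\subset\Theta$. By Proposition~\ref{dc}(ii), one of these sets has the required properties.

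In the last case of the lemma we have $\|c\|=\tau\le\|c+m_i\|\le\tau+\eta$ and $\|c+m_i/2\|\ge\tau$. Local uniform convexity at $c$ yields $\sup_i\|m_i\|\le\ve/2$ if $\eta$ is small enough. Then $\Theta\subset\Omega+\ve\B$. \h

Iterating the lemma produces a counterexample in any non-Hilbertian space.

\begin{Theorem}\label{point}
If $X$ is not Hilbertian, then there is a nonempty closed set $\Omega$ such that $0\notin\Omega$ and $\T_\Omega$ is not DC near the origin.
\end{Theorem}
{\bf Proof.} Let $U_k$ be the open ball of radius $1/k$ centered at $0$. Start with a singleton $\Omega_0$ such that $\T_{\Omega_0}(0)=1$, and put $S_0:=\{0\}$ and $\ve_0:=1/2$. Given $\Omega_{k-1},S_{k-1},\ve_{k-1}$, use Lemma~\ref{pert} to find a finite set $\Omega_k\supset\Omega_{k-1}$ with
\[
\T_{\Omega_k}\ge\T_{\Omega_{k-1}}-\ve_{k-1}/2\;\text{ on }S_{k-1}\qquad\text{and}\qquad\dc(\T_{\Omega_k};U_k)>k.
\]
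By Proposition~\ref{dc}(ii), there are a finite set $S_k\supset S_{k-1}$ and $\ve_k\in(0,\ve_{k-1}/2]$ such that $\dc(f;U_k)>k$ whenever $|f-\T_{\Omega_k}|\le\ve_k$ on $S_k$.

Let $\Omega$ be the closure of $\bigcup_k\Omega_k$. Then $\T_{\Omega_k}\downarrow\T_\Omega$ pointwise, and $0\le\T_{\Omega_k}-\T_\Omega\le\sum_{l\ge k}\ve_l/2\le\ve_k$ on $S_k$. Therefore $\T_\Omega(0)\ge1/2$ and $\dc(\T_\Omega;U_k)>k$ for all $k\ge1$. It remains to apply Proposition~\ref{dc}(i). \h

In separable spaces much more is true. Let $\mathcal C_F(X)$ be the family of nonempty closed subsets of $X$ with the topology of pointwise convergence of the functions $\T_\Omega$. For $F=\B$ this is the Wijsman topology.

\begin{Theorem}\label{generic}
Let $X$ be separable and not Hilbertian. Then $\mathcal C_F(X)$ is completely metrizable. A generic $\Omega\in\mathcal C_F(X)$ has empty interior and satisfies $\Delta^F_\Omega=\T_\Omega$, and no positive power of this function is DC near any point of $X$.
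\end{Theorem}
{\bf Proof.} For the first claim we adapt Beer's theorem \cite{beer} to gauges. Let $D\subset X$ be countable and dense. Since the minimal time functions are $\Lambda$-Lipschitz and determine their closed targets, the map $\Omega\mapsto\T_\Omega|_D$ is a homeomorphism onto a subset of $[0,\infty)^D$. Every $u$ in this subset satisfies the following conditions:
\begin{enumerate}
\item[(a)] $u(x)-u(y)\le\gamma(x-y)$ for all $x,y\in D$.
\item[(b)] For all $x\in D$ and $k\in\N$ there is $y\in D$ with $u(y)<1/k$ and $\gamma(x-y)<u(x)+1/k$.
\end{enumerate}
These conditions define a $G_\delta$ set, so it suffices to show that they describe the image. Let $u$ satisfy them, and extend it continuously to $X$. Given $x=y_0\in D$ and $\ve>0$, use (b) to choose $y_k\in D$ with $u(y_k)<2^{-k}\ve$ and $\gamma(y_{k-1}-y_k)<u(y_{k-1})+2^{-k}\ve$ for $k\ge1$. By \eqref{norm}, the points $y_k$ converge to some $w$ with $u(w)=0$ and $\gamma(x-w)\le u(x)+2\ve$. Hence $\Omega:=u^{-1}(0)$ is nonempty and $\T_\Omega\le u$. The opposite inequality follows from (a).

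For an open ball $U$ and $k\in\N$, the set $\{\Omega\;|\;\dc(\T_\Omega;U)>k\}$ is open in $\mathcal C_F(X)$ by Proposition~\ref{dc}(ii). Finite sets are dense in $\mathcal C_F(X)$, so it is dense by Lemma~\ref{pert}. Intersect these sets over all $k$ and all $U$ from a countable base. By Proposition~\ref{dc}(i), for a generic $\Omega$ the function $\T_\Omega$ is DC near no point. Such a set has empty interior, since $\T_\Omega$ vanishes on it. Thus $\Omega^c$ is dense and $\T_{\Omega^c}=0$. If a power of $\T_\Omega$ were DC near some point, it would be DC near a point of $\Omega^c$, contrary to Proposition~\ref{dc}(iii). \h

\section{Characterizations of the DC Property}\label{sec:char}

We now turn from the space to the dynamics. The first result of this section is needed even in finite dimensions. Its proof accumulates the rows from Lemma~\ref{saw} at one point, after adjusting their slopes so that no row hides another.

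\begin{Proposition}\label{smooth}
Suppose that $\T_\Omega$ is locally DC on $\Omega^c$ for every proper closed set $\Omega$. Then there is $C>0$ such that
\begin{equation}\label{S}
\delta^2\rho_F(c;h)\le C\|h\|^2\;\text{ whenever }\rho_F(c)=1\text{ and }h\in X.
\end{equation}
\end{Proposition}
{\bf Proof.} Assume the contrary. Then there are $c_k,h_k$ with $\gamma(c_k)=1$, $d_k:=\delta^2\gamma(c_k;h_k)>0$, and $d_k/\|h_k\|^2\to\infty$. Since $d_k\le2\Lambda\|h_k\|$, we have $h_k\to0$, and we may suppose that $\|h_k\|\le1$. Put $f_k:=\gamma(c_k+\cdot)-1$.

{\bf Step~1:} {\em Choice of slopes.} Let $\lambda$ be either of the numbers $(f_k(h_k)-f_k(-h_k))/2\pm d_k/4$. The convex function $t\mapsto f_k(th_k)-t\lambda$ vanishes at $0$ and takes values in $(0,d_k)$ at $\pm1$. So it is at least $-d_k$ on $\R$. The Hahn--Banach theorem therefore gives $p_k^\pm\in X^*$ with
\[
p_k^\pm(h_k)=\frac{f_k(h_k)-f_k(-h_k)}2\pm\frac{d_k}4\qquad\text{and}\qquad p_k^\pm\le f_k+d_k\;\text{ on }X.
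\]
It follows that $\|p_k^\pm\|\le\Lambda$ and $\|p_k^+-p_k^-\|\ge d_k/(2\|h_k\|)$. Let $p$ be a weak$^*$ cluster point of $\{p_k^-\}$. Of the two functionals $p_k^-$ and $p_k^-+\|h_k\|^{1/2}(p_k^+-p_k^-)$, denote by $p_k$ one that is farthest from $p$. Put $\psi_k:=p_k-p$ and $\beta_k:=\|\psi_k\|\le2\Lambda$. Then $\beta_k\ge d_k/(4\|h_k\|^{1/2})$, so $d_k/\beta_k\to0$. Since $\|p_k-p_k^-\|\to0$, zero is a weak$^*$ cluster point of $\{\psi_k\}$. Moreover, $p_k\le f_k+d_k$, and $p_k$ satisfies \eqref{slope} for $f_k$ and $h_k$.

{\bf Step~2:} {\em Placement of the rows.} Let $s_k:=9^{-k}/\Lambda$ for $k\ge1$. We select a subsequence inductively and relabel it, defining a finite set $P_k$ after each selection. By Step~1, the $k$th term can be chosen so that
\begin{equation}\label{sel}
16\|h_k\|\le s_k,\quad8d_k\le\beta_ks_k,\quad s_kd_k\ge128k\|h_k\|^2,\quad\psi_k\ge-\frac{\beta_ls_l}4\;\text{ on }P_l\text{ for }l<k.
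\end{equation}
Then pick $x_k$ with $\|x_k\|=s_k$ and $\psi_k(x_k)\le-3\beta_ks_k/4$. Let $u_k$ and $P_k$ be given by Lemma~\ref{saw} for $f_k$, $h_k$, $x_k$, and
\[
A_k:=p_k+\frac{\beta_ks_k}4,\qquad n_k:=\Big\lfloor\frac{s_k}{16\|h_k\|}\Big\rfloor\ge\frac{s_k}{32\|h_k\|}.
\]
Note that $P_k\subset x_k+(s_k/8)\B$. We have $u_k\ge A_k-d_k$ on $X$ because $p_k\le f_k+d_k$, and $u_k\le A_k+d_k$ on $P_k$ by Lemma~\ref{saw}. Thus
\[
u_k-p\ge\psi_k+\frac{\beta_ks_k}8\;\text{ on }X\qquad\text{and}\qquad u_k-p\le-\frac{\beta_ks_k}4\;\text{ on }P_k.
\]
Let $x\in P_k$. If $l<k$, then $\|x\|\le9s_k/8\le s_l/8$, so $(u_l-p)(x)\ge0$. If $l>k$, then $(u_l-p)(x)\ge\psi_l(x)\ge-\beta_ks_k/4$ by \eqref{sel}. Hence $u:=\inf_lu_l$ agrees with $u_k$ on $P_k$. Also $u(0)\ge0$, so $u$ is finite and $\Lambda$-Lipschitz. Any ball $U$ centered at $0$ contains $P_k$ for all large $k$, and Lemma~\ref{saw} gives $\dc(u;U)\ge n_kd_k/(4\|h_k\|)\ge k$. Thus $u$ is not DC near the origin.

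{\bf Step~3:} {\em The target.} The function $u+1/2$ is an infimum of functions of the form
\[
x\mapsto\gamma\big(x-(z-c_k)\big)-\big(1/2-A_k(z)\big)\;\text{ with }z\in P_k,
\]
and $|A_k(z)|\le2\Lambda s_k<1/2$ for such $z$. By \eqref{union}, there is a nonempty closed set $\Omega$ with $\T_\Omega=\max\{0,u+1/2\}$. Then $0\notin\Omega$ and $\T_\Omega=u+1/2$ near the origin, which contradicts the assumption. \h

Combining this with Theorem~\ref{point} gives the main result of the paper.

\begin{Theorem}\label{main}
Let $X$ be a Banach space, and let $F\subset X$ be closed, bounded, and convex with $0\in{\rm int}(F)$. Then the following properties are equivalent:
\begin{enumerate}
\item[\bf(i)] For every proper set $\Omega$, the function $\Delta^F_\Omega$ is locally DC on $X\setminus\bd(\Omega)$.
\item[\bf(ii)] For every proper closed set $\Omega$, there is $\alpha>0$ such that $(\T_\Omega)^\alpha$ is locally DC on $\Omega^c$.
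\item[\bf(iii)] The space $X$ is Hilbertian, and $\rho_F^2$ has a Lipschitz Fr\'echet derivative on $X$.
\item[\bf(iv)] The set $F$ is the sum of a convex set and an ellipsoid.
\item[\bf(v)] There is an equivalent Hilbert norm $|\cdot|$ on $X$ such that $|\cdot|^2-(\T_\Omega)^2$ and $|\cdot|^2-(\Delta^F_\Omega)^2$ are convex on $X$ for every proper set $\Omega$.
\end{enumerate}
\end{Theorem}
{\bf Proof.} We first note that \eqref{S} implies, with $C_1:=2C+2\Lambda^2$, the estimate
\begin{equation}\label{S2}
\delta^2(\rho_F^2)(x;h)\le C_1\|h\|^2\;\text{ for all }x,h\in X.
\end{equation}
Indeed, by homogeneity and continuity we may assume that $\rho_F(x)=1$. Writing $\rho_F(x\pm h)=1+e_\pm$, the left-hand side equals $2(e_++e_-)+e_+^2+e_-^2$, where $e_++e_-\le C\|h\|^2$ and $|e_\pm|\le\Lambda\|h\|$.

{\bf(i)$\Longrightarrow$(ii).} For closed $\Omega$ we have $\Delta^F_\Omega=\T_\Omega$ on the open set $\Omega^c$, so $\alpha=1$ works.

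{\bf(ii)$\Longrightarrow$(iii).} By Proposition~\ref{dc}(iii), property (ii) holds with $\alpha=1$. Theorem~\ref{point} shows that $X$ is Hilbertian, and Proposition~\ref{smooth} gives \eqref{S2}. A continuous convex function with such a bound on its second differences has a Lipschitz Fr\'echet derivative; see \cite[Section~3.5]{zal}.

{\bf(iii)$\Longrightarrow$(iv).} We may assume that $\|\cdot\|$ is a Hilbert norm satisfying \eqref{norm}. There is $C_2>0$ such that, for each $c\in\bd(F)$ and $v:=\nabla(\rho_F^2)(c)$,
\[
\rho_F^2(c+h)\le1+\la v,h\ra+C_2\|h\|^2\;\text{ for all }h\in X.
\]
Since $\la v,c\ra=2$ and $\|c\|\le1$, we have $\|v\|\ge2$. Put $\ve:=1/C_2$. If $c+h$ lies in the ball of radius $\ve$ centered at $c-\ve v/\|v\|$, then $\la v,h\ra\le-\|v\|\,\|h\|^2/(2\ve)\le-C_2\|h\|^2$, so $c+h\in F$. Thus the convex set $F_0:=\{x\;|\;x+\ve\B\subset F\}$ satisfies $\bd(F)\subset F_0+\ve\B\subset F$. As $F$ is the convex hull of its boundary, we get $F=F_0+\ve\B$.

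{\bf(iv)$\Longrightarrow$(v).} We may assume that $F=F_0+\ve\B$ for a Hilbert norm satisfying \eqref{norm}. Let $\rho_F(c)=1$, and let $x^*$ be a subgradient of $\rho_F$ at $c$, so that $x^*(c)=1$ and $\|x^*\|\le\Lambda$. The point $c$ lies on a ball of radius $\ve$ contained in $F$, and $c+\ker x^*$ is the tangent hyperplane to this ball. For $y\in\ker x^*$, the distance from $c+y$ to the ball is at most $\|y\|^2/(2\ve)$. Hence $\rho_F(c+y)\le1+\Lambda\|y\|^2/(2\ve)$.

If $\|h\|\le1/(2\Lambda)$, write $h=\lambda c+y$ with $\lambda:=x^*(h)\in[-1/2,1/2]$, $y\in\ker x^*$, and $\|y\|\le(1+\Lambda)\|h\|$. Then
\[
\rho_F(c\pm h)=(1\pm\lambda)\rho_F\Big(c\pm\frac y{1\pm\lambda}\Big)\le1\pm\lambda+\frac\Lambda\ve\|y\|^2.
\]
For larger $h$ we have $\delta^2\rho_F(c;h)\le2\Lambda\|h\|\le4\Lambda^2\|h\|^2$. This proves \eqref{S} and thus \eqref{S2}. Now Asplund's argument applies. Each function $(C_1/2)\|\cdot\|^2-\rho_F^2(w-\cdot)$ is continuous with nonnegative second differences, so it is convex. Their supremum over $w\in\Omega$ is $(C_1/2)\|\cdot\|^2-(\T_\Omega)^2$. Since $(\Delta^F_\Omega)^2=(\T_\Omega)^2+(\T_{\Omega^c})^2$, property (v) holds with $|\cdot|^2:=C_1\|\cdot\|^2$.

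{\bf(v)$\Longrightarrow$(i).} On a small ball around a point outside $\bd(\Omega)$ we have $\Delta^F_\Omega=\pm f$, where $f$ is $\T_\Omega$ or $\T_{\Omega^c}$ and $f\ge t_0$ for some $t_0>0$. On this ball
\[
\frac{|x|^2}{2t_0}-f(x)=\sup_{t\ge t_0}\Big\{\frac{|x|^2}{2t_0}-\frac{f(x)^2}{2t}-\frac t2\Big\},
\]
which is a supremum of convex functions by (v). Hence $\Delta^F_\Omega$ is DC there. \h

\section{Distance and Signed Distance Functions}\label{sec:dist}

In this section $F=\B$, so that $\T_\Omega$ is the distance function $d(\cdot;\Omega)$ and $\Delta^F_\Omega$ is the signed distance function. We first state the converse of Asplund's theorem.

\begin{Corollary}\label{asp}
For a Banach space $(X,\|\cdot\|)$ the following properties are equivalent:
\begin{enumerate}
\item[\bf(i)] For every proper closed set $\Omega$, some positive power of $d(\cdot;\Omega)$ is locally DC on $\Omega^c$.
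\item[\bf(ii)] For every $f\colon X\to(-\infty,\infty]$ that is bounded below and not identically $\infty$, the Moreau envelope $x\mapsto\inf_w\{f(w)+\|x-w\|^2\}$ is locally DC on $X$.
\item[\bf(iii)] The space $X$ is Hilbertian, and $\|\cdot\|^2$ has a Lipschitz Fr\'echet derivative.
\end{enumerate}
\end{Corollary}
{\bf Proof.} Taking indicator functions shows that (ii) implies (i), and (i) implies (iii) by Theorem~\ref{main}. If (iii) holds, Theorem~\ref{main}(v) for singletons makes all the functions $|\cdot|^2-\|\cdot-w\|^2-f(w)$ with $f(w)<\infty$ convex. Their supremum is bounded above on bounded sets, so it is a continuous convex function. This gives (ii). \h

Borwein and Giladi call a set {\em DC representable} if it is a sublevel set of a DC function. Every closed subset of a reflexive space is DC representable \cite[Theorem~2.3]{bg}. So among reflexive spaces, their Question~3 has a positive answer exactly for those in Corollary~\ref{asp}(iii). They also raised the question for {\em DC sets}, that is, sets $\Theta_1\setminus\Theta_2$ with $\Theta_1,\Theta_2$ convex. The next theorem shows that in uniformly convex non-Hilbertian spaces both versions fail for most compact sets. Let $\mathcal K(X)$ be the complete metric space of nonempty compact subsets of $X$ with the Hausdorff metric.

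\begin{Theorem}\label{compact}
Let $X$ be a locally uniformly convex Banach space that is not Hilbertian, and let $D\subset X$ be countable. Then a generic $\Omega\in\mathcal K(X)$ is a DC set such that no positive power of $d(\cdot;\Omega)$ is DC near any point of $\overline D$.
\end{Theorem}
{\bf Proof.} Fix $x\in D$ and $k\ge1$, and let $U$ be the open ball of radius $1/k$ centered at $x$. The sets $\Omega$ with $\dc(d(\cdot;\Omega);U)>k$ form an open subset of $\mathcal K(X)$ by Proposition~\ref{dc}(ii). It is dense by the last part of Lemma~\ref{pert}, since finite sets are dense in $\mathcal K(X)$. The condition $x\notin\Omega$ is open and dense as well. By Proposition~\ref{dc}(i) and (iii), for a generic $\Omega$ no power of $d(\cdot;\Omega)$ is DC near a point of $D$, and hence near a point of $\overline D$.

Let $\mathcal N_k$ consist of the compact sets containing an affinely dependent subset of at most $k$ points with mutual distances at least $1/k$. This family is closed in $\mathcal K(X)$. It contains no affinely independent finite set, and such sets are dense because $\dim X=\infty$. Thus a generic $\Omega$ is affinely independent. Then all its points are extreme in $\co\,\Omega$, so $(\co\,\Omega)\setminus\Omega$ is convex and $\Omega$ is a DC set. \h

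We finish with the classical spaces, which show that the two conditions in Corollary~\ref{asp}(iii) are independent.

\begin{Example}{\rm
In dimension at least two, the squared $L_p$ norm has a Lipschitz derivative exactly when $2\le p<\infty$. Hence in $\ell_p^n$ with $n\ge2$, all signed distance functions are locally DC off the boundary if and only if $2\le p<\infty$. In $\ell_p$ and $L_p[0,1]$ this holds only for $p=2$.

Now let $X=L_p[0,1]$ with $2<p<\infty$. By \eqref{S2}, every squared distance function satisfies $\delta^2(d(\cdot;\Omega)^2)(x;h)\le C_1\|h\|^2$. So its restriction to each finite-dimensional affine subspace is DC. Nevertheless, Theorem~\ref{compact} with a dense set $D$ shows that for a generic compact $\Omega$ it is DC on no ball of $X$.}
\end{Example}

\section{Concluding Remarks}\label{sec:concl}

We have shown that, for bounded dynamics, the minimal time and signed minimal time functions of all targets are locally DC off the boundary precisely when the dynamics has an ellipsoid as a Minkowski summand. Three questions remain open. First, the framework of \cite{cmnw} allows unbounded dynamics in locally convex spaces. There the DC property need not restrict the space, as the case of a slab shows, and our proof does not apply since it uses the growth condition in \eqref{L}. Second, we do not know whether every nonseparable non-Hilbertian space contains, for every bounded dynamics, a target whose minimal time function is DC near no point. Third, it would be useful in DC programming to have sharp bounds on the Lipschitz constants of controls for distance functions in $n$-dimensional normed spaces, in terms of the smoothness of the norm and the Banach--Mazur distance to the Euclidean space.

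\end{document}
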